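# A short proof of strong convergence of the viscosity implicit midpoint rule for optimization and fixed point problems in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aremu, Izuchukwu, Ogwo and Mewomo studied a viscosity method with double implicit midpoint rule in complete CAT(0) spaces. It combines a nonexpansive mapping, the resolvent of a monotone operator satisfying the range condition, and the resolvent of a monotone bifunction satisfying the usual convexity and continuity assumptions. We give a short proof of their theorem that the method converges strongly whenever the three associated problems have a common solution. The proof consists of one descent inequality and one minimization argument. It uses no Δ-convergence, demiclosedness principle or asymptotic regularity estimate. It also needs less of the parameters: the viscosity weights tend to zero and have divergent sum, and the orders of the resolvents are bounded away from zero.

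## 1 Introduction

A metric space $(X,d)$ is geodesic if any two points $x,y$ are the endpoints of an isometric copy $[x,y]$ of a real interval. For $t\in[0,1]$, let $tx\oplus(1-t)y$ be the point of $[x,y]$ at distance $(1-t)d(x,y)$ from $x$, and write $\frac{x\oplus y}{2}$ for the midpoint. The space is CAT(0) if

$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)\,d^2(y,z)-t(1-t)\,d^2(x,y)\tag{1.1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Segments are then unique. Hilbert spaces, Hadamard manifolds and $\mathbb R$-trees are examples [2, 4].

Two optimization problems concern us. For a monotone operator $A$, the Monotone Inclusion Problem asks for $x$ with $0\in Ax$. Its solution set is written $A^{-1}(0)$. For a set $D\subseteq X$ and a bifunction $f:D\times D\to\mathbb R$, the Equilibrium Problem asks for $x\in D$ with $f(x,y)\ge0$ for all $y\in D$. Its solution set is written $EP(f,D)$.

The Proximal Point Algorithm treats such problems by iterating resolvents. In CAT(0) spaces, Khatibzadeh and Ranjbar [9] studied it for the resolvents $J^A_\lambda$ of a monotone operator, and Kumam and Chaipunya [10] for the resolvents $J^f_\mu$ of a bifunction. The Viscosity Iterative Method of Moudafi [13] produces strong convergence by mixing a contraction $g$ into each step. A constant $g$ gives Halpern's iteration.

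Xu, Alghamdi and Shahzad [19] combined the viscosity method with the Implicit Midpoint Rule for a nonexpansive mapping $T$ on a Hilbert space, and Zhao et al. [20] carried their scheme over to CAT(0) spaces. Aremu et al. [1] then considered

$$\begin{cases}y_n=J^A_{\lambda_n}\circ J^f_{\mu_n}\left(\frac{x_n\oplus x_{n+1}}2\right),\\[1mm] x_{n+1}=\alpha_n\, g\left(\frac{x_n\oplus x_{n+1}}2\right)\oplus(1-\alpha_n)Ty_n,\quad n\ge1.\end{cases}\tag{1.2}$$

Their main result [1, Theorem 3.2] asserts strong convergence to a common solution, when one exists, under the following conditions on the parameters:

- (A1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (A2) $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- (A3) $\{\lambda_n\}$ and $\{\mu_n\}$ are positive and nondecreasing, $\sum\sqrt{1-\lambda_{n-1}/\lambda_n}<\infty$ and $\sum\sqrt{1-\mu_{n-1}/\mu_n}<\infty$.

Their argument compares consecutive steps to get $d(x_n,x_{n+1})\to0$ and identifies the fixed points of a composition of three mappings. It then passes to a Δ-limit and applies a recursion lemma for real sequences.

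The closest short argument we know is that of Khatibzadeh and Mohebbi [8, Theorem 2.3], for the explicit Halpern iteration of a strongly quasi-nonexpansive sequence of mappings. It needs only (A1) of the weights. It relies on Δ-compactness, demiclosedness, Δ-lower semicontinuity of the distance and a lemma of Saejung and Yotkaew [15]. To reach (1.2) from there, one must also handle the implicit step and pass from a constant anchor to a contraction, as in Suzuki [17]. Dinis and Pinto [5] avoid weak compactness for another Halpern-type scheme by quantitative methods, under conditions that include (A2).

Motivated by these works, we prove the theorem of [1] directly, without (A2) and with (A3) weakened to $\inf\lambda_n>0$ and $\inf\mu_n>0$. There are two observations. First, at the midpoint of $x_n$ and $x_{n+1}$, inequality (1.1) supplies the term $-\frac14d^2(x_n,x_{n+1})$, so consecutive steps never have to be compared. Second, the inequality that identifies the limit follows from minimizing one penalized function (Lemma 3.1). Besides Banach's contraction principle, we quote only two standard CAT(0) inequalities (Lemma 2.2) and the existence of $J^f_\mu$ (Theorem 2.7), which is needed to write down (1.2).

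Several ingredients have precedents. Finding a fixed point by minimizing an asymptotic distance goes back to Edelstein [6]. Inequalities like that of Lemma 3.1 were obtained with Banach limits and Browder's approximating curve by Shioji and Takahashi [16], and in CAT(0) spaces by Saejung [14]; the penalization replaces both tools. Examining only the indices at which the error fails to decrease enough is an idea of Maingé [12] and of [15].

## 2 Preliminaries

Throughout, $X$ is a complete CAT(0) space and $F(R)$ is the fixed point set of a mapping $R$. A mapping is nonexpansive if it is $1$-Lipschitz, and a contraction with coefficient $\theta\in(0,1)$ if it is $\theta$-Lipschitz.

**Definition 2.1** [3] The quasilinearization of $X$ is

$$\langle\overrightarrow{xy},\overrightarrow{zw}\rangle=\tfrac12\left(d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\right).$$

**Lemma 2.2** [2, 3, 4] *For $x,y,z,w\in X$ and $t\in[0,1]$,*

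(i) $d(tx\oplus(1-t)y,\;tz\oplus(1-t)w)\le t\,d(x,z)+(1-t)\,d(y,w)$;

(ii) $d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\le2\,d(x,y)\,d(z,w)$.

**Definition 2.3** A function $\Phi$ on a convex set $C\subseteq X$ will be called *strongly convex* if

$$\Phi(tx\oplus(1-t)y)\le t\Phi(x)+(1-t)\Phi(y)-t(1-t)d^2(x,y)\qquad\forall\,x,y\in C,\ t\in[0,1].$$

By (1.1), each function $d^2(\cdot,z)$ is strongly convex. The next two lemmas are standard (see [2]), and we include their proofs.

**Lemma 2.4** *Let $C\subseteq X$ be nonempty, closed and convex, and let $\Phi:C\to[0,\infty)$ be continuous and strongly convex. Then there is $z\in C$ such that*

$$\Phi(z)+d^2(z,y)\le\Phi(y)\qquad\forall\,y\in C.$$

*Proof* Taking $t=\frac12$ gives $\frac14d^2(x,y)\le\frac12(\Phi(x)+\Phi(y))-\inf\Phi$. Hence a minimizing sequence is Cauchy, and its limit $z$ is a minimizer. For $t\in(0,1)$, strong convexity and $\Phi(z)\le\Phi(tz\oplus(1-t)y)$ give $\Phi(z)+t\,d^2(z,y)\le\Phi(y)$. Let $t\to1$. □

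**Lemma 2.5** *Let $\Gamma\ne\emptyset$ be the common fixed point set of a family of nonexpansive self-mappings of $X$. Then every $u\in X$ has a unique nearest point $P_\Gamma u$ in $\Gamma$. For a contraction $g:X\to X$, exactly one $\bar x\in\Gamma$ satisfies*

$$\langle\overrightarrow{\bar xg(\bar x)},\overrightarrow{q\bar x}\rangle\ge0\qquad\forall\,q\in\Gamma,\tag{2.1}$$

*and $\bar x=P_\Gamma g(\bar x)$.*

*Proof* The set $\Gamma$ is closed. If $x,y\in\Gamma$, $z=tx\oplus(1-t)y$ and $R$ is in the family, then (1.1) gives

$$d^2(z,Rz)\le t\,d^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)=0.$$

So $\Gamma$ is convex. Lemma 2.4, applied to $d^2(\cdot,u)$, yields $p\in\Gamma$ with

$$d^2(u,p)+d^2(p,q)\le d^2(u,q),\quad\text{that is,}\quad\langle\overrightarrow{pu},\overrightarrow{qp}\rangle\ge0,\qquad\forall\,q\in\Gamma.$$

Any $p\in\Gamma$ with this property is the unique nearest point to $u$. Thus (2.1) is equivalent to $\bar x=P_\Gamma g(\bar x)$. For $p=P_\Gamma u$ and $p'=P_\Gamma u'$, adding the two corresponding inequalities and using Lemma 2.2(ii) gives $d^2(p,p')\le d(u,u')d(p,p')$. Hence $P_\Gamma\circ g$ is a contraction and has exactly one fixed point. □

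**Definition 2.6** [7, 9, 10] The dual space $X^*$ consists of the classes $[t\overrightarrow{ab}]$, with $t\in\mathbb R$ and $a,b\in X$, acting by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. Two classes are equal if they act in the same way, and $0=[t\overrightarrow{aa}]$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. The resolvents of order $\lambda>0$ of $A$ and of a bifunction $f:D\times D\to\mathbb R$ are

$$J^A_\lambda x=\left\{z\in X:\left[\tfrac1\lambda\overrightarrow{zx}\right]\in Az\right\},$$

$$J^f_\lambda x=\left\{z\in D:f(z,y)+\tfrac1\lambda\langle\overrightarrow{xz},\overrightarrow{zy}\rangle\ge0\ \ \forall\,y\in D\right\}.$$

The operator $A$ satisfies the *range condition* if $J^A_\lambda x\ne\emptyset$ for all $x\in X$ and $\lambda>0$.

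**Theorem 2.7** [10, Theorem 5.2, applied to $\lambda f$] *Let $D\subseteq X$ be nonempty, closed and convex. Suppose that $f:D\times D\to\mathbb R$ satisfies, for all $x,y,z\in D$:*

(i) $f(x,x)=0$;

(ii) $f(x,y)+f(y,x)\le0$;

(iii) $f(x,\cdot)$ *is convex and lower semicontinuous;*

(iv) $\limsup_{t\downarrow0}f((1-t)x\oplus tz,y)\le f(x,y)$.

*Then $J^f_\lambda x\ne\emptyset$ for all $x\in X$ and $\lambda>0$.*

Both kinds of resolvent obey a single inequality, (2.2) below. It is the "jointly $(P_2)$" property of Leuştean, Nicolae and Sipoş [11].

**Lemma 2.8** *Let $J_\lambda$ denote either $J^A_\lambda$, with $A$ monotone and satisfying the range condition, or $J^f_\lambda$, with $f$ as in Theorem 2.7. Then, for $\lambda>0$ and $x,y\in X$:*

(i) *$J_\lambda$ is single-valued and nonexpansive, and $F(J_\lambda)$ equals $A^{-1}(0)$ or $EP(f,D)$, respectively;*

(ii) *$d^2(J_\lambda x,p)\le d^2(x,p)-d^2(x,J_\lambda x)$ for all $p\in F(J_\lambda)$;*

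(iii) $d^2(J_\lambda x,J_1y)\le d^2(J_\lambda x,y)+\frac1\lambda\left[d^2(x,J_1y)-d^2(J_\lambda x,J_1y)\right]$.

*Proof* Let $z\in J_\lambda x$ and $w\in J_\mu y$. Then $\frac1\mu\langle\overrightarrow{wy},\overrightarrow{wz}\rangle\le\frac1\lambda\langle\overrightarrow{zx},\overrightarrow{wz}\rangle$. For $A$ this is monotonicity. For $f$, add the inequality defining $z$, tested at $w$, to the one defining $w$, tested at $z$, and use $f(z,w)+f(w,z)\le0$. Written out, the inequality is

$$d^2(z,w)+d^2(y,w)-d^2(y,z)\le\frac\mu\lambda\left[d^2(x,w)-d^2(z,w)-d^2(x,z)\right].\tag{2.2}$$

For $\mu=\lambda$, (2.2) and Lemma 2.2(ii) give $d^2(z,w)\le d(x,y)d(z,w)$, so $J_\lambda$ is single-valued and nonexpansive. Its fixed points are found by putting $z=x$ in Definition 2.6. For (ii), take $\mu=\lambda$ and $y=w=p$ in (2.2). For (iii), take $\mu=1$ and discard $d^2(y,w)$ and $d^2(x,z)$. □

## 3 Main results

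The following lemma takes the place of all weak convergence arguments.

**Lemma 3.1** *Let $\mathcal R$ be a family of nonexpansive self-mappings of $X$ with common fixed point set $\Gamma\ne\emptyset$. Let $\Phi:X\to[0,\infty)$ be continuous and strongly convex, with $\Phi\circ R\le\Phi$ for all $R\in\mathcal R$. Then, for $u\in X$ and $p=P_\Gamma u$,*

$$\Phi(p)+d^2(u,p)\le\Phi(u).$$

*Proof* For $t\in(0,1)$, put $\Psi_t=t\Phi+(1-t)d^2(\cdot,p)$. This function is continuous and strongly convex. Since $Rp=p$, it satisfies $\Psi_t\circ R\le\Psi_t$ for all $R\in\mathcal R$. By Lemma 2.4, there is $z_t\in X$ with

$$\Psi_t(z_t)+d^2(z_t,y)\le\Psi_t(y)\qquad\forall\,y\in X.$$

The choice $y=Rz_t$ gives $Rz_t=z_t$. So $z_t\in\Gamma$, and therefore $d(z_t,u)\ge d(p,u)$. The choice $y=u$ now gives

$$t\Phi(z_t)+d^2(u,p)\le t\Phi(u)+(1-t)d^2(u,p),$$

that is, $\Phi(z_t)+d^2(u,p)\le\Phi(u)$. Finally, the choice $y=p$ gives $d^2(z_t,p)\le t\Phi(p)$. Hence $z_t\to p$ as $t\to0$, and the claim follows by continuity. □

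**Theorem 3.2** *Let $D$ be a nonempty, closed and convex subset of a complete CAT(0) space $X$. Let $A:X\to2^{X^*}$ be monotone and satisfy the range condition, and let $f:D\times D\to\mathbb R$ satisfy (i)–(iv) of Theorem 2.7. Let $T:X\to X$ be nonexpansive and let $g:X\to X$ be a contraction with coefficient $\theta\in(0,1)$. Assume that*

$$\Gamma:=F(T)\cap A^{-1}(0)\cap EP(f,D)\ne\emptyset,$$

*and that $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\},\{\mu_n\}\subset(0,\infty)$ satisfy*

- (C1) *$\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*
- (C2) *$\inf_n\lambda_n>0$ and $\inf_n\mu_n>0$.*

*Then, for every $x_1\in X$, (1.2) determines a unique sequence $\{x_n\}$. This sequence converges strongly to the unique $\bar x\in\Gamma$ satisfying*

$$\langle\overrightarrow{\bar xg(\bar x)},\overrightarrow{q\bar x}\rangle\ge0\qquad\forall\,q\in\Gamma.$$

**Remark 3.3** Condition (C1) is (A1), and (A3) implies (C2). So Theorem 3.2 contains [1, Theorem 3.2].

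*Proof* By Lemmas 2.2(i) and 2.8(i), the right-hand side of the equation for $x_{n+1}$ in (1.2) is a $\frac12$-Lipschitz function of $x_{n+1}$. Banach's principle therefore determines $x_{n+1}$ uniquely.

By Lemma 2.8(i), $\Gamma$ is the common fixed point set of $T$, $J^A_1$ and $J^f_1$. Let $p=\bar x$ be the point given by Lemma 2.5 and put $u=g(p)$, so that $p=P_\Gamma u$. Write

$$m_n=\frac{x_n\oplus x_{n+1}}2,\qquad v_n=J^f_{\mu_n}m_n,\qquad y_n=J^A_{\lambda_n}v_n,\qquad a_n=d^2(x_n,p).$$

**STEP 1: The iterates are bounded.** We have $d(Ty_n,p)\le d(m_n,p)$ and $d(g(m_n),p)\le\theta d(m_n,p)+d(u,p)$. By Lemma 2.2(i),

$$d(x_{n+1},p)\le(1-\alpha_n(1-\theta))\,d(m_n,p)+\alpha_nd(u,p).$$

If $d(x_{n+1},p)\ge d(x_n,p)$, then $d(m_n,p)\le d(x_{n+1},p)$, and the inequality gives $d(x_{n+1},p)\le d(u,p)/(1-\theta)$. Hence $\{x_n\}$ is bounded, and so are $\{m_n\}$, $\{v_n\}$, $\{y_n\}$, $\{Ty_n\}$ and $\{g(m_n)\}$.

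**STEP 2: A descent inequality.** Put

$$\rho_n=d^2(x_{n+1},m_n)+d^2(m_n,v_n)+d^2(v_n,y_n),$$

$$\beta_n=d^2(g(m_n),p)-d^2(Ty_n,p)-(1-\alpha_n)\,d^2(g(m_n),Ty_n).$$

Apply Lemma 2.8(ii) twice, and then (1.1) at the midpoint $m_n$. Since $\frac14d^2(x_n,x_{n+1})=d^2(x_{n+1},m_n)$, we obtain

$$d^2(Ty_n,p)\le d^2(y_n,p)\le d^2(m_n,p)-d^2(m_n,v_n)-d^2(v_n,y_n)\le\tfrac12(a_n+a_{n+1})-\rho_n.$$

Inequality (1.1) at the point $x_{n+1}=\alpha_ng(m_n)\oplus(1-\alpha_n)Ty_n$ reads $a_{n+1}\le d^2(Ty_n,p)+\alpha_n\beta_n$. Therefore

$$\rho_n\le\tfrac12(a_n-a_{n+1})+\alpha_n\beta_n.\tag{3.1}$$

**STEP 3: For $\varepsilon>0$ and $c=(1-\theta)\varepsilon$, all large $n$ satisfy**

$$a_{n+1}\le\max\{\varepsilon,\ a_n-2c\alpha_n\}.\tag{3.2}$$

Suppose that (3.2) fails on an infinite set $N$ of indices. In this step, all limits are taken along $N$. For $n\in N$, (3.1) gives

$$0\le\rho_n<\alpha_n(\beta_n+c).$$

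Thus $\beta_n>-c$, and $\rho_n\to0$ because $\{\beta_n\}$ is bounded. Also $d(x_{n+1},Ty_n)=\alpha_nd(g(m_n),Ty_n)\to0$. So the mutual distances of the five points

$$x_{n+1},\quad m_n,\quad v_n,\quad y_n,\quad Ty_n$$

tend to zero. By boundedness, exchanging one of them for another in a squared distance costs only $o(1)$.

Define

$$\Phi(y)=\limsup_{n\in N}d^2(m_n,y),\qquad y\in X.$$

This function is strongly convex by (1.1), and continuous because $\sqrt\Phi$ is $1$-Lipschitz. For each $y\in X$, nonexpansivity of $T$, Lemma 2.8(iii) and (C2) give

$$d^2(Ty_n,Ty)\le d^2(y_n,y),$$

$$d^2(v_n,J^f_1y)\le d^2(v_n,y)+o(1),\qquad d^2(y_n,J^A_1y)\le d^2(y_n,y)+o(1).$$

Hence $\Phi\circ R\le\Phi$ for $R=T,J^f_1,J^A_1$. By Lemma 3.1,

$$\Phi(p)+d^2(u,p)\le\Phi(u).\tag{3.3}$$

On the other hand, $d(g(m_n),u)\le\theta d(m_n,p)$, and $d^2(m_n,p)\ge\varepsilon-o(1)$ because $a_{n+1}>\varepsilon$. Lemma 2.2(ii), applied to the points $g(m_n),u,m_n,p$, therefore gives

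$$\begin{aligned}-c<\beta_n&=d^2(g(m_n),p)-d^2(g(m_n),m_n)-d^2(m_n,p)+o(1)\\&\le d^2(u,p)-d^2(m_n,u)+(2\theta-1)\,d^2(m_n,p)+o(1)\\&\le d^2(u,p)-d^2(m_n,u)+d^2(m_n,p)-2c+o(1).\end{aligned}$$

Moving $d^2(m_n,u)$ to the left and taking upper limits yields $\Phi(u)\le\Phi(p)+d^2(u,p)-c$. This contradicts (3.3).

**STEP 4: Convergence.** Let (3.2) hold for $n\ge n_0$. By induction,

$$a_{n+1}\le\max\Big\{\varepsilon,\ a_{n_0}-2c\sum_{k=n_0}^n\alpha_k\Big\}\qquad\forall\,n\ge n_0.$$

Since $\sum\alpha_k=\infty$, we have $a_n\le\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to p$. □

If $D=X$ and $f=0$, then $J^f_\mu$ is the identity. If $Ax=\{0\}$ for all $x$, then so is $J^A_\lambda$. These choices give the following result.

**Corollary 3.4** *Let $X$ be a complete CAT(0) space, $T:X\to X$ a nonexpansive mapping with $F(T)\ne\emptyset$, and $g:X\to X$ a contraction. If $\{\alpha_n\}\subset(0,1)$ satisfies (C1), then for every $x_1\in X$ the sequence defined by*

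$$x_{n+1}=\alpha_n\,g\left(\frac{x_n\oplus x_{n+1}}2\right)\oplus(1-\alpha_n)\,T\left(\frac{x_n\oplus x_{n+1}}2\right)$$

*converges strongly to the unique fixed point of $P_{F(T)}\circ g$.*

## 4 Numerical examples

We give one example on the real line and one in a non-Hilbert space. Both are computed exactly, and neither is used above.

**Example 4.1** The midpoint is what allows (A2) to be dropped. In Corollary 3.4, take $X=\mathbb R$, $Tx=-x$ and $g\equiv1$. Let $\alpha_n=\frac1{n+1}$ for odd $n$ and $\alpha_n=2^{-n}$ for even $n$. Then (C1) holds and (A2) fails. The iteration is

$$x_{n+1}=\frac{2\alpha_n-(1-\alpha_n)x_n}{3-\alpha_n}.$$

So $|x_{n+1}|\le\alpha_n+\frac13|x_n|$ and $x_n\to0$.

For the explicit iteration $z_{n+1}=\alpha_n-(1-\alpha_n)z_n$, the numbers $s_n=1-(-1)^nz_n$ satisfy

$$s_{n+1}=(1-\alpha_n)s_n+(1+(-1)^n)\alpha_n.$$

The last term is summable and $\sum\alpha_n=\infty$, so $s_n\to0$. Thus $z_{2n}\to1$ and $z_{2n+1}\to-1$. The insufficiency of (C1) for the explicit iteration is known; see Suzuki [18].

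**Example 4.2** Recall that a bounded sequence $\{w_n\}$ Δ-converges to $z$ if, along every subsequence, $z$ is the unique minimizer of $\limsup d(\cdot,w_n)$. In [1, (3.30)], a limit of quasilinearizations is evaluated by substituting the Δ-limit. This example shows that Δ-convergence alone does not justify that step, so Lemma 3.1 also fills a gap.

Glue Euclidean half-planes $\{(s,h)_k:s\in\mathbb R,\ h\ge0\}$, $k=0,1,2,\dots$, along the line $h=0$. The resulting space is the product of $\mathbb R$ and a complete $\mathbb R$-tree, so it is a complete CAT(0) space. Put

$$z=(0,0)_0,\qquad u=(2,0)_0,\qquad p=(1,1)_0,\qquad w_n=(0,1)_n.$$

Then $p$ is the point of the segment $[z,p]$ nearest to $u$. For $n\ne k$ we have $d^2((s,h)_k,w_n)=s^2+(h+1)^2$, so $\{w_n\}$ Δ-converges to $z\in[z,p]$. Nevertheless,

$$\langle\overrightarrow{up},\overrightarrow{zp}\rangle=\tfrac12(2+2-4)=0,\qquad\langle\overrightarrow{up},\overrightarrow{w_np}\rangle=\tfrac12(2+5-5)=1\quad\forall\,n\ge1.$$

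## 5 Conclusion

The convergence theorem of [1] follows from the descent inequality (3.1) and Lemma 3.1. With the same assumptions on the space and the mappings, and with a common solution assumed to exist, the method converges under (C1) and (C2) alone. No condition on the variation of the parameters is needed.

## References

1. Aremu, K.O., Izuchukwu, C., Ogwo, G.N., Mewomo, O.T.: A modified viscosity iterative method for implicit midpoint rule for optimization and fixed point problems in CAT(0) spaces
2. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
3. Berg, I.D., Nikolaev, I.G.: Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedicata **133**, 195–218 (2008)
4. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
5. Dinis, B., Pinto, P.: Strong convergence for the alternating Halpern-Mann iteration in CAT(0) spaces. arXiv:2112.14525
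6. Edelstein, M.: The construction of an asymptotic center with a fixed-point property. Bull. Amer. Math. Soc. **78**, 206–208 (1972)
7. Kakavandi, B.A., Amini, M.: Duality and subdifferential for convex functions on complete CAT(0) metric spaces. Nonlinear Anal. **73**, 3450–3455 (2010)
8. Khatibzadeh, H., Mohebbi, V.: On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979
9. Khatibzadeh, H., Ranjbar, S.: Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces. J. Aust. Math. Soc. **103**, 70–90 (2017)
10. Kumam, P., Chaipunya, P.: Equilibrium problems and proximal algorithms in Hadamard spaces. arXiv:1807.10900
11. Leuştean, L., Nicolae, A., Sipoş, A.: An abstract proximal point algorithm. arXiv:1711.09455
12. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
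13. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
14. Saejung, S.: Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. **2010**, Article 471781 (2010)
15. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
16. Shioji, N., Takahashi, W.: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Amer. Math. Soc. **125**, 3641–3645 (1997)
17. Suzuki, T.: Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. **325**, 342–352 (2007)
18. Suzuki, T.: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602–613 (2009)
19. Xu, H.K., Alghamdi, M.A., Shahzad, N.: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, Article 41 (2015)
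20. Zhao, L.C., Chang, S.S., Wang, L., Wang, G.: Viscosity approximation methods for the implicit midpoint rule of nonexpansive mappings in CAT(0) spaces. J. Nonlinear Sci. Appl. **10**, 386–394 (2017)
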